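\documentclass[aps,prl,onecolumn,superscriptaddress]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{When narrowband oscillations imply neural synchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask when a peak in the spectrum of a local field potential proves that the underlying neurons are correlated. For stationary spike trains with a common waveform and arbitrary memory, we give an answer in terms of one single-cell statistic: the mean $\lambda$ of the reciprocal interspike interval, assumed finite. In units of the Poisson noise floor, an uncorrelated population has excess spectral area at most $\lambda$ in any band, and this bound is sharp. If the spectrum never falls below the floor on a band $(0,B]$, its excess area there is at most $\lambda/2$. Conversely, every such spectrum with excess area below $\lambda/6$ is exactly the ensemble spectrum, on that band, of independent neurons, provided that individual firing rates are unrestricted. For a tall, narrow peak on a flat floor, with no harmonics over a wide band, the threshold for synchrony tends to $\lambda/6$. The upper bounds rest on a sharp form of Hilbert's inequality for coefficients of modulus one.
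\end{abstract}

\maketitle

A rhythm in the electroencephalogram or local field potential (LFP) is usually read as evidence that many neurons fire together \cite{buzsaki}, and network models show how this can happen even when each cell fires irregularly \cite{brunel}. Some epileptic seizures, however, display narrowband oscillations with little measurable spike synchrony \cite{alvarado,truccolo}. The spectrum of a single spike train can have a peak \cite{franklin}, and such a peak survives the superposition of independent trains \cite{lindner}. Gliske, Lim, Holman, Stacey and Fink \cite{gliske} showed that independent, nearly periodic neurons therefore produce an LFP rhythm. In their model of Gaussian renewal trains, the rhythm fades once the intervals vary by about 25\%. This leaves the converse question: which oscillations \emph{cannot} be asynchronous? Signatures of synchrony or its absence have been sought in the LFP envelope \cite{diaz} and in the spikes of a few cells \cite{pikovsky}, but we know of no spectral criterion that is valid for all single-cell dynamics.

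Here we derive such a criterion for stationary trains with a common waveform. Theorem~\ref{thm:area} bounds the area that uncorrelated neurons can add to the Poisson noise floor by their mean instantaneous firing rate $\lambda$. Theorem~\ref{thm:construct} shows that, on a finite band, the shape of a spectrum never implies synchrony by itself. For spectra that stay above the floor, Theorem~\ref{thm:threshold} locates the threshold area between $\lambda/6$ and $\lambda/2$, and shows that it tends to $\lambda/6$ for a tall, narrow, isolated peak.

Two toy examples suggest the answer. First take periodic neurons of frequency $f_0$ with independent uniform phases, as in Ref.~\cite{gliske}. Divided by the Poisson floor, their spectrum is $f_0\sum_k\delta_{kf_0}$. Each line has area $f_0$, the firing rate, and this is exactly the area missing from the gap below it. Locking the neurons in groups of $K$ multiplies the area by $K$. Next take a neuron that fires regularly at a slowly varying rate $r(1+\cos 2\pi f_0t)$. Its line at $f_0$ has area about $r/4$, while the average of $1/\tau$ over its intervals $\tau$ is about $3r/2$. The ratio is $1/6$. We will see that these two examples are extremal.

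We now define the general model. Let $X_1,\dots,X_N$ be jointly stationary simple point processes with rates $0<r_i<\infty$. The LFP is the convolution of a fixed waveform with $\sum_i\alpha_iX_i$, where the gains $\alpha_i$ are real and nonzero. Let $\lambda_i$ be the mean of $1/\tau$ under the interspike interval (Palm) distribution of neuron $i$, and put
\begin{equation}
w_i=\frac{\alpha_i^2r_i}{\sum_j\alpha_j^2r_j},\qquad \bar r=\sum_iw_ir_i,\qquad \lambda=\sum_iw_i\lambda_i .
\end{equation}
With equal gains, $\lambda$ is the mean of $1/\tau$ over the pooled interval histogram. We assume $\lambda<\infty$, which holds whenever there is a refractory period. If a train has $n\ge1$ spikes in $[0,T]$, then $(n-1)^2\le T\sum 1/\tau$, the sum being over the intervals between them. Spike counts therefore have finite second moments.

We use the following standard facts \cite{daley}. A stationary train with spike times $t_j$, rate $r$ and such moments has an even, positive, translation-bounded measure $M$ satisfying
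\begin{equation}
\E\Big|\sum_j\psi(t_j)\Big|^2=\int|\hat\psi(f)|^2\,M(df),\qquad \hat\psi(f)=\int\psi(t)e^{-2\pi ift}\,dt,
\label{eq:M}
\end{equation}
whenever $|\psi(t)|\le C(1+|t|)^{-2}$. This measure is the power spectrum plus $r^2\delta_0$, and $M/r$ is the Fourier transform of the mean spike train seen from a typical spike. Thus $M(\{0\})\ge r^2$, with equality for an ergodic train.

Let $S$ be the power spectrum of $\sum_i\alpha_iX_i$, and define
\begin{equation}
R=\frac{S}{\sum_i\alpha_i^2r_i}\quad\text{on } f>0,\qquad\qquad R_0=\sum_i\frac{w_i}{r_i}M_i\quad\text{on }\mathbb R .
\end{equation}
Wherever the spectrum of the waveform is nonzero, $R$ is the LFP spectrum divided by that of independent Poisson trains with the same rates. It is the stationary counterpart of the signal-to-noise ratio of Ref.~\cite{gliske}. The floor is $R(df)=df$, and areas are measured in Hz. As in that work, spectra are ensemble averages, and a neuron may draw its parameters at random.

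We call the population \emph{asynchronous} if the spike counts of distinct neurons, in any two windows, are uncorrelated. In that case $R=R_0$ on $f>0$. We say that it has \emph{assembly size at most $K$} if each neuron is correlated with at most $K-1$ others.

Our first goal is a bound for a single finite train $t_1<\dots<t_n$ with intervals $\tau_k=t_{k+1}-t_k$. Its spectral area is controlled by the form
\begin{equation}
Q(\theta)=\sum_{j\ne k}\frac{\sin(\theta_j-\theta_k)}{t_j-t_k},\qquad H=\max_{\theta\in\mathbb R^n}Q(\theta).
\end{equation}
Montgomery and Vaughan \cite{mv} proved that $H\le\pi n/\min_k\tau_k$. They also proved a weighted Hilbert inequality, for arbitrary complex coefficients, which gives $H\le C\sum_j1/d_j$, where $d_j$ is the distance from $t_j$ to its nearest neighbor. Preissmann \cite{preissmann} obtained $C<4.14$, and Rodgers \cite{rodgers} recently showed that the weighted inequality fails with $C=\pi$. These results give $H\le8.28\sum_k1/\tau_k$. We need the sharp constant, which is $\pi$.

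We begin by maximizing over the phases exactly. The cancellation of poles in this step is related to the partial-fraction identities of Refs.~\cite{mv,leveque}. Write
\[
v_j(x)=\frac1{(x-t_j)^2},\qquad V=\sum_jv_j .
\]

\begin{lemma}\label{lem:entropy}
$\displaystyle H=\frac1{2\pi}\int_{\mathbb R}\sum_jv_j\log\frac{V}{v_j}\,dx.$
\end{lemma}

\begin{proof}
Put $a_j=e^{i\theta_j}$ and
\[
\Phi(z)=\sum_k\frac{a_k}{z-t_k},\qquad \Phi^*(z)=\sum_k\frac{\bar a_k}{z-t_k},\qquad p_j=\sum_{k\neq j}\frac{\bar a_ja_k}{t_j-t_k}.
\]
Then $Q=-\sum_j\operatorname{Im}p_j$ and $\partial Q/\partial\theta_j=2\operatorname{Re}p_j$. Partial fractions give
\[
\Phi\Phi^*-V=\sum_j\frac{2\operatorname{Re}p_j}{z-t_j}.
\]
Hence $\theta$ is a critical point of $Q$ exactly when $\Phi\Phi^*=V$.

The function $V$ is positive on the real line, so its $2n-2$ finite zeros form nonreal conjugate pairs. At a critical point, $\Phi$ has $n-1$ finite zeros $z_l$, one from each pair, and
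\begin{equation}
\frac{y\,\Phi(t_j+y)}{a_j}=\prod_l\Big(1-\frac{y}{z_l-t_j}\Big)\Big/\prod_{k\ne j}\Big(1-\frac y{t_k-t_j}\Big).
\label{eq:product}
\end{equation}
The derivative of the left side at $y=0$ is $p_j$. Therefore
\[
Q=\sum_{j,l}\operatorname{Im}\frac1{z_l-t_j}\le\sum_{j,l}\Big|\operatorname{Im}\frac1{z_l-t_j}\Big| ,
\]
and the right side depends only on $V$.

This bound is attained. Let the $z_l$ be the zeros of $V$ in the lower half-plane, and set $\Phi=\sqrt n\prod_l(z-z_l)/\prod_k(z-t_k)$. Then $\Phi\Phi^*=V$, so the residues of $\Phi$ have modulus one. They define a critical point at which every term of $Q$ above is positive.

Finally, for real $y$ the squared modulus of Eq.~\eqref{eq:product} is $(V/v_j)(t_j+y)$. Pair $y$ with $-y$ and use
\[
\int_0^\infty\log|1-\zeta^2y^2|\,\frac{dy}{y^2}=\pi|\operatorname{Im}\zeta|\qquad(\zeta\in\mathbb C).
\]
This gives $\int v_j\log(V/v_j)\,dx=2\pi\sum_l|\operatorname{Im}(z_l-t_j)^{-1}|$. Sum over $j$.
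\end{proof}

Next we bound the rate at which $H$ falls when the shortest interval is lengthened.

\begin{lemma}\label{lem:pressure}
Suppose that $\tau_k=1$ and that all intervals are at least $1$. Then $-\partial H/\partial\tau_k\le\pi$, the other intervals being held fixed.
\end{lemma}

\begin{proof}
Translate so that $t_k=-\frac12$ and $t_{k+1}=\frac12$. Let $V_-=\sum_{j\le k}v_j$ and $V_+=\sum_{j>k}v_j$, and put
\[
\eta(y,z)=y\log(1+z/y)+z\log(1+y/z).
\]
By Lemma~\ref{lem:entropy}, $2\pi H$ equals $\int\eta(V_-,V_+)\,dx$ plus the corresponding integrals for the left and right trains taken separately. The last two do not depend on $\tau_k$. Lengthening $\tau_k$ by $2h$ changes the first integral to
\[
\int_{-h}^\infty\eta\big(V_-(x+2h),V_+(x)\big)\,dx+\int_{-\infty}^h\eta\big(V_-(x),V_+(x-2h)\big)\,dx .
\]
For small $h$ the shifted functions have no poles in the ranges of integration. The differentiated integrands have only fixed logarithmic singularities and decay like $|x|^{-3}$, so we may differentiate under the integrals:
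\[
-2\pi\frac{\partial H}{\partial\tau_k}=\int_0^\infty|V_-'|\log\frac V{V_-}\,dx+\int_{-\infty}^0|V_+'|\log\frac V{V_+}\,dx-\eta\big(V_-(0),V_+(0)\big).
\]
Write $V/V_\pm=(V/\pi^2)(\pi^2/V_\pm)$. Since $V_\pm$ is monotone on its half-line, the second factor contributes $V_\pm(0)\,[1+\log(\pi^2/V_\pm(0))]$. Thus
\begin{equation}
-2\pi\frac{\partial H}{\partial\tau_k}=\int_0^\infty|V_-'|\log\frac V{\pi^2}\,dx+\int_{-\infty}^0|V_+'|\log\frac V{\pi^2}\,dx+V(0)\Big(1+\log\frac{\pi^2}{V(0)}\Big).
\label{eq:pressure}
\end{equation}
The last term is at most $\pi^2$, whatever the value of $V(0)$. It remains to show that each integral is at most $\pi^2/2$. By symmetry we treat the first.

Let $W(u)=\sum_{m\in\mathbb Z}(m+u)^{-2}=\pi^2/\sin^2\pi u$, and let $d$ be the distance from $x$ to the nearest spike. Because the spikes are at least $1$ apart, $V(x)\le W(d)$ if $d\le\frac12$, and $V(x)\le W(\frac12)=\pi^2$ otherwise. Define $\ell(u)=-\log\sin^2\pi u$ for $|u|\le\frac12$, and $\ell(u)=0$ elsewhere. Then $\ell\ge0$ and
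\[
\log\frac{V(x)}{\pi^2}\le\sum_{j>k}\ell(x-t_j)\qquad(x>0).
\]
Also $|V_-'(x)|=\sum_{i\le k}2(x-t_i)^{-3}$ for $x>0$. We have $t_j-t_i\ge j-i$, and at most $m$ pairs $i\le k<j$ satisfy $j-i=m$. The first integral in Eq.~\eqref{eq:pressure} is therefore at most
\[
\sum_{m\ge1}\int_{-1/2}^{1/2}\frac{2m\,\ell(u)}{(m+u)^3}\,du=\int_{-1/2}^{1/2}\ell(u)\sum_{m\in\mathbb Z}\frac m{(m+u)^3}\,du .
\]
The last sum is $W+uW'/2$, the derivative of $(uW-\pi\cot\pi u)/2$. This function is $O(u)$ at zero, and $\ell(\frac12)=0$. Integrating by parts and setting $x=\pi u$ gives
\[
2\pi\int_0^{\pi/2}\big(x\cot x\csc^2x-\cot^2x\big)\,dx=\pi\Big[x+\cot x-x\cot^2x\Big]_0^{\pi/2}=\frac{\pi^2}2 .\qedhere
\]
\end{proof}

Together the two lemmas give the inequality we need.

\begin{proposition}\label{prop:hilbert}
For every finite train and all phases, $|Q(\theta)|\le\pi\sum_k1/\tau_k$. Consequently, for every bounded interval $I\subset\mathbb R$,
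\begin{equation}
\bigg|\int_I\Big|\sum_je^{-2\pi ift_j}\Big|^2df-n|I|\bigg|\le\sum_{k=1}^{n-1}\frac1{\tau_k}.
\label{eq:pathwise}
\end{equation}
\end{proposition}

\begin{proof}
Since $Q(-\theta)=-Q(\theta)$, it suffices to bound $H$. We use induction on $n$, the case $n=1$ being trivial. As a function of $\kappa_k=1/\tau_k$, $H$ is homogeneous of degree one. It extends continuously to $\kappa_k\ge0$, the terms that straddle an interval with $\kappa_k=0$ being zero. Let $C$ be its maximum on the simplex $\sum_k\kappa_k=1$.

If some $\kappa_k$ vanishes at a maximizer, $H$ splits into the values for two shorter trains, and $C\le\pi$ by induction. Otherwise rescale the maximizer so that its shortest interval is $\tau_k=1$. The function $H-C\sum_j1/\tau_j$ is nowhere positive and vanishes at this point, so its derivative in $\tau_k$ vanishes. Hence $C=-\partial H/\partial\tau_k\le\pi$ by Lemma~\ref{lem:pressure}.

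If $I$ has endpoints $f_1\le f_2$, the difference in Eq.~\eqref{eq:pathwise} is $[Q(2\pi f_2t)-Q(2\pi f_1t)]/2\pi$, where $t=(t_1,\dots,t_n)$. This proves the second claim.
\end{proof}

Equation~\eqref{eq:pathwise} holds for each individual spike train, so averaging it requires no model of the neuron.

\begin{theorem}[Area law]\label{thm:area}
Consider a stationary population with $\lambda<\infty$, and a bounded interval $I\subset(0,\infty)$.
\begin{enumerate}
\item[(a)] If the population is asynchronous, then $\big|R(I)-|I|\big|\le\lambda$.
\item[(b)] If it is asynchronous, then $R((0,f])-f\le(\lambda-\bar r)/2$ for every $f>0$.
\item[(c)] If its assembly size is at most $K$, then $R(I)\le K(|I|+\lambda)$.
\end{enumerate}
Equality is possible in (a) and (c). Bound (b) is sharp for every interval distribution with finite mean and finite mean reciprocal: its right side is the supremum of its left side over $f$ and over ergodic trains with that distribution.
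\end{theorem}

\begin{proof}
Apply Eq.~\eqref{eq:pathwise} to the spikes of neuron $i$ in $[0,T]$, take expectations and divide by $T$. The expected number of spikes is $r_iT$, and the expected sum of reciprocal intervals is at most $r_i\lambda_iT$. By Eq.~\eqref{eq:M}, the integral becomes the mass that $M_i*T\sinc^2(\pi T\,\cdot)$ gives to $I$, where $\sinc x=\sin x/x$. Since $M_i$ is translation bounded, this tends to $M_i(I)$ as $T\to\infty$ if the endpoints of $I$ are not atoms. Other intervals are monotone limits of such intervals. Averaging with weights $w_i/r_i$ gives
\begin{equation}
\big|R_0(I)-|I|\big|\le\lambda\qquad\text{for every bounded interval } I\subset\mathbb R .
\label{eq:master}
\end{equation}
This proves (a). For (b), take $I=[-f,f]$ and use evenness together with $R_0(\{0\})\ge\bar r$.

For (c), let $Y_i=\alpha_i\int\psi\,dX_i$. Bounding each nonzero covariance by the mean of the two variances gives $\operatorname{Var}\sum_iY_i\le K\sum_i\operatorname{Var}Y_i$. Since $\hat\psi$ can be any smooth function of compact support, $R\le KR_0$ on $f>0$. Now use Eq.~\eqref{eq:master}. The first toy example, with $I=\{f_0\}$, gives equality in (a) and (c).

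To prove that (b) is sharp, fix an interval distribution $F$. Let each interval repeat the previous one with probability $1-\epsilon$, and otherwise be drawn afresh from $F$. This defines a stationary ergodic train with interval distribution $F$ and a rate $r$ that does not depend on $\epsilon$. For $c>0$ put
\begin{equation}
u(t)=c\sinc^2(\pi ct)\ge0,\qquad \hat u(f)=(1-|f|/c)_+ .
\label{eq:fejer}
\end{equation}
With the spike times $t_j$ seen from a typical spike at zero,
\[
r+2R((0,c])=R_0([-c,c])\ge\int\hat u^2\,dR_0=\E\sum_j(u*u)(t_j).
\]
As $\epsilon\to0$, any fixed number of intervals around zero are equal with probability tending to one. The lower limit of the right side is therefore at least
\[
\int\sum_{j\in\mathbb Z}(u*u)(j\tau)\,F(d\tau)=\int\frac1\tau\sum_{l\in\mathbb Z}\hat u(l/\tau)^2\,F(d\tau)\ge\lambda ,
\]
by Poisson summation. Letting $c\to0$ completes the proof.
\end{proof}

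We turn to the converse, for which we need neurons that place power at one chosen frequency and nowhere else in the band. A perfect integrate-and-fire neuron with periodic input does this approximately \cite{bayly}. A fixed-point argument, of the kind used to construct equal-weight quadrature formulas \cite{brv}, makes it exact.

\begin{lemma}\label{lem:periodic}
Let $\rho(x)=\sum_{|k|\le J}\rho_ke^{2\pi ikx}$ be strictly positive, with $\rho_0=1$, and let $\epsilon>0$. For all sufficiently large $n$ and every $f>0$, there is a stationary train of period $1/f$ and rate $r=nf$ such that
\[
R=r\sum_{k=1}^J|\rho_k|^2\delta_{kf}\quad\text{on }(0,(J+1)f),\qquad\lambda\le r\Big(\int_0^1\rho^2\,dx+\epsilon\Big).
\]
\end{lemma}

\begin{proof}
For $\beta\in\mathbb C^J$ let $\rho^\beta(x)=1+2\operatorname{Re}\sum_{k=1}^J\beta_ke^{2\pi ikx}$. Choose a closed polydisc about $\beta^0=(\rho_1,\dots,\rho_J)$ on which $\rho^\beta>0$ and $\int_0^1(\rho^\beta)^2\le\int_0^1\rho^2+\epsilon$. Define $0=x_0<\dots<x_n=1$ by $\int_0^{x_j}\rho^\beta=j/n$, and put
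\[
m_k(\beta)=\frac1n\sum_{j=1}^ne^{-2\pi ikx_j}.
\]
This is continuous in $\beta$, and comparison with the integral defining $\beta_k$ gives $|m_k(\beta)-\beta_k|\le2\pi k/n$. For large $n$, the map $\beta\mapsto\beta^0+\beta-m(\beta)$ sends the polydisc into itself. At a Brouwer fixed point, $m_k(\beta)=\rho_k$ for $1\le k\le J$.

Place spikes at the times $(x_j+U+l)/f$, for $1\le j\le n$ and $l\in\mathbb Z$, with $U$ uniform on $[0,1]$. The line at $kf$ then has area $r|m_k(\beta)|^2$. By the Cauchy--Schwarz inequality on each $[x_{j-1},x_j]$,
\[
\frac\lambda r=\frac1{n^2}\sum_j\frac1{x_j-x_{j-1}}\le\int_0^1(\rho^\beta)^2\,dx .\qedhere
\]
\end{proof}

\begin{theorem}[Realization]\label{thm:construct}
Let $B>0$ and $0\le q\le1$, let $\nu$ be a positive measure on $(0,B]$ of finite mass $A$, and let $N$ be a multiple of $K$. For every
\[
\lambda>6A/K+(1-q)B
\]
there is a stationary population of $N$ neurons with equal gains and this value of $\lambda$ such that $R(df)=q\,df+\nu(df)$ on $(0,B]$. It consists of independent, identically distributed groups of $K$ neurons. In particular, for $K=1$ the neurons are independent.
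\end{theorem}

\begin{proof}
Each group draws a type $s$ at random. Let $r_s$, $\lambda_s$ and $R_s$ describe one train of that type. We specify the fraction $P(ds)$ of all spikes that each type supplies. When the rates are bounded below, this is achieved by drawing types with probability proportional to $P(ds)/r_s$. Given its type, a group consists of either $K$ independent trains or $K$ copies of one train. Then $\lambda=\int\lambda_s\,dP$. On $f>0$, $R$ is the $P$-average of $R_s$ for the independent types and of $KR_s$ for the copied types. Fix a small $\epsilon>0$. We use three kinds of type.

\emph{Sparse cells}, independent within a group, keep each point of a uniformly shifted grid of rate $B+\epsilon$ independently with probability $\epsilon$. For these cells
\[
R_s(df)=(1-\epsilon)\,df\ \text{ on }(0,B],\qquad \lambda_s=(B+\epsilon)\,\frac{\epsilon\log(1/\epsilon)}{1-\epsilon}.
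\]
They receive weight $q(1-\epsilon)$. What remains to be produced on $(0,B]$ is
\[
\nu'(df)=\nu(df)+q\big(1-(1-\epsilon)^2\big)\,df ,
\]
whose mass $A'$ is at most $A+2\epsilon B$.

\emph{Modulated cells}, copied within a group, are indexed by $f\in(0,B]$. Apply Lemma~\ref{lem:periodic} with $J=\lfloor B/f\rfloor$ and $\rho=1+(1-\epsilon)\cos2\pi x$, choosing $n$ as a function of $J$. Since $(J+1)f>B$, the resulting train has
\[
R_f=\tfrac14(1-\epsilon)^2r_f\,\delta_f\ \text{ on }(0,B],\qquad\lambda_f\le\big(\tfrac32+\epsilon\big)r_f .
\]
The rates $r_f>nB/(J+1)$ can be made uniformly as large as we wish. Give these cells the weight
\[
P(df)=\frac{4\,\nu'(df)}{K(1-\epsilon)^2r_f},
\]
with rates so large that its total is less than $\epsilon$. They contribute exactly $\nu'$ to $R$ on $(0,B]$, and at most $(6+4\epsilon)A'/[K(1-\epsilon)^2]$ to $\lambda$.

\emph{Pacemakers}, independent within a group, fire periodically at rate $B+\epsilon$ and contribute nothing to $R$ on $(0,B]$. They receive the remaining weight, which is positive and at most $1-q+\epsilon$.

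The spectrum is now the required one. As $\epsilon\to0$, the resulting upper bound on $\lambda$ tends to $6A/K+(1-q)B$. Raising the pacemaker rate increases $\lambda$ continuously to any larger value without changing $R$ on $(0,B]$.
\end{proof}

Taking $q=0$ and $K=1$ shows that every spectrum on a finite band can be generated by sufficiently fast independent neurons. The case $q=1$ describes oscillations that rise out of the noise floor, and here the two theorems nearly meet.

Let $\nu$ be a positive measure on $(0,B]$ with area $0<A<\infty$. Define $\Lambda(\nu)$ as the infimum of $\lambda$ over asynchronous populations with $R=df+\nu$ on $(0,B]$. This spectrum implies synchrony whenever the neurons have $\lambda<\Lambda(\nu)$.

For an integer $J\ge2$, call $\nu$ \emph{$J$-narrowband} if there is a frequency $0<f_0\le B/(J+1)$ such that all but at most $J^{-4}A$ of the area lies within $J^{-5}\min(A,f_0)$ of $f_0$. For large $J$ this describes a tall, narrow peak whose first harmonics are absent. A single line at $f_0$ qualifies as soon as $B\ge(J+1)f_0$.

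\begin{theorem}[Threshold for synchrony]\label{thm:threshold}
For every such $\nu$,
\[
2A\le\Lambda(\nu)\le6A ,
\]
and neither constant can be improved. If $\nu$ is $J$-narrowband, then
\[
(6-32/J)\,A\le\Lambda(\nu)\le6A .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:construct}. For the lower bounds, take an asynchronous population with this spectrum and put $D=R_0(\{0\})$. Equation~\eqref{eq:master} with $I=[-B,B]$ gives
\begin{equation}
\lambda\ge2A+D .
\label{eq:dc}
\end{equation}
In particular $\Lambda\ge2A$.

Suppose that $\nu$ is $J$-narrowband. We show that the positivity of spike trains forces $D$ to be nearly $4A$. Take $u$ as in Eq.~\eqref{eq:fejer}, with $c=J^{-4}\min(A,f_0)$. For each neuron set
\[
Z_k=\sum_ju(t_j)e^{-2\pi ikf_0t_j}.
\]
The Fej\'er kernel $F_J(x)=\sum_{|k|\le J}\big(1-\frac{|k|}{J+1}\big)e^{2\pi ikx}$ is nonnegative, so for all $x$
\[
\sum_{|k|\le J}\Big(1-\frac{|k|}{J+1}\Big)Z_ke^{2\pi ikx}=\sum_ju(t_j)F_J(x-f_0t_j)\ge0 .
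\]
Choosing $x$ so that $Z_1e^{2\pi ix}=-|Z_1|$ gives
\begin{equation}
\frac{2J}{J+1}|Z_1|\le Z_0+2\sum_{k=2}^J\Big(1-\frac k{J+1}\Big)|Z_k| .
\label{eq:positivity}
\end{equation}
The coefficients on the right sum to at most $J$.

Now use the $L^2$ norm over neurons and realizations. Writing $Z_k^{(i)}$ for the sum belonging to neuron $i$, Eq.~\eqref{eq:M} gives
\[
\|Z_k\|^2=\sum_i\frac{w_i}{r_i}\,\E\big|Z_k^{(i)}\big|^2=\int\hat u(f-kf_0)^2\,R_0(df).
\]
On the window of half-width $c/J$ about $f_0$, we have $\hat u(f-f_0)\ge1-1/J$. The windows of half-width $c$ about $0,2f_0,\dots,Jf_0$ lie in $[-B,B]$ and miss this window and its mirror image. Since $\int\hat u^2\,df\le c\le J^{-4}A$, we obtain
\begin{align*}
\|Z_1\|^2&\ge(1-1/J)^2(1-J^{-4})A\ge(1-1/J)^4A,\\
\|Z_0\|^2&\le D+3J^{-4}A,\\
\|Z_k\|^2&\le2J^{-4}A\qquad(2\le k\le J).
\end{align*}
Applying the triangle inequality to Eq.~\eqref{eq:positivity} yields
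\[
2(1-1/J)^3\sqrt A\le\sqrt D+\sqrt{3A}/J .
\]
Hence $\sqrt D\ge(2-8/J)\sqrt A$, and so $D\ge(4-32/J)A$. With Eq.~\eqref{eq:dc}, this proves the narrowband bound and shows that the constant $6$ is optimal.

For the constant $2$, take $\rho=(1+F_J)/2$, $B=Jf_0$ and $\nu=a\sum_{k=1}^J|\rho_k|^2\delta_{kf_0}$, with $a>0$. Repeat the proof of Theorem~\ref{thm:construct} with $q=K=1$. This time produce $\nu$ with the single train that Lemma~\ref{lem:periodic} provides for $\rho$, at a large rate $r$ and with weight $a/r$, and use the sinusoidal types only for $\nu'-\nu$. This gives $\Lambda\le a\int_0^1\rho^2=a+2A$. Since $A/a=\sum_{k=1}^J|\rho_k|^2\to\infty$ as $J\to\infty$, the ratio $\Lambda/A$ tends to $2$.
\end{proof}

Above the threshold, the area also measures how much synchrony is needed.

\begin{corollary}\label{cor:size}
Let $R=df+\nu$ on $(0,B]$, where $\nu\ge0$ has finite area $A$. Suppose that at least half of this area lies in a band of width at most $\lambda$. The least assembly size $K$ of a stationary population with this spectrum and this $\lambda$ satisfies
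\[
\frac A{4\lambda}\le K\le1+\frac{6A}\lambda .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:area}(c), applied to that band, gives $A/2\le2K\lambda$. Theorem~\ref{thm:construct} applies with $q=1$ and $K=\lfloor6A/\lambda\rfloor+1$.
\end{proof}

The construction behind the constant $6$ uses a small number of very fast cells. For bands well below the maximal firing rate, an area threshold persists when every cell has a refractory period.

\begin{proposition}\label{prop:refractory}
Require all intervals to be at least $\Delta$, and let $B\le1/(12\Delta)$. Let $\nu\ge0$ have area $A$ on $(0,B]$. The spectrum $df+\nu$ on $(0,B]$ is generated by some population of independent neurons if $A<1/(16\Delta)$, and by no asynchronous population if $A>1/(2\Delta)$.
\end{proposition}

\begin{proof}
The second claim follows from $2A\le\lambda\le1/\Delta$. For the first, give each cell its own uniformly shifted grid of spacing $\Delta$. A cell of type $f\in(0,B]$ draws a uniform phase $\phi$. It then fires independently at each grid time $t$ with probability $[1+\cos(2\pi ft+\phi)]/2$.

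Two grid times at lag $k\Delta\ne0$ both carry spikes with probability $\frac14+\frac18\cos2\pi fk\Delta$. At lag zero the probability is $\frac12$, which exceeds this expression by $\frac18$. Poisson summation and division by the rate $1/(2\Delta)$ show that, on $(0,B]$, $R_f$ is a flat floor of height $\frac14$ plus the line $\delta_f/(8\Delta)$.

Give these types total spike weight $w$. Give weight $1-w$ to sparse cells that keep each grid point with probability $\epsilon$. The combined floor falls short of $1$ by $d=\epsilon+(\frac34-\epsilon)w$. The weights $P(df)=8\Delta\,[\nu(df)+d\,df]$ therefore produce the required spectrum, provided that $w=8\Delta(A+dB)$. Since $6\Delta B\le\frac12$, this linear equation has a solution with $0<w\le16\Delta(A+\epsilon B)$, which is less than $1$ for small $\epsilon$.
\end{proof}

To compare with recordings, one needs the interval histogram and the level of the Poisson floor. Cells firing every 5~ms, as in Ref.~\cite{gliske}, have $\lambda\approx200$~Hz. If they are asynchronous, the signal-to-noise ratio averaged over any 10~Hz band is at most about $21$, whatever their number or serial interval correlations. If instead $\lambda=20$~Hz and the ratio averages $60$ over a 4~Hz band, then $K\ge240/24=10$, so some neuron is correlated with at least nine others. These bounds do not distinguish correlations due to coupling from those due to common input. They say nothing when $\lambda=\infty$, as for an ideal Poisson train. For areas between $\lambda/6$ and $\lambda/2$ the answer depends on the shape of the spectrum, and we have not determined it for every shape.

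These results lead to three predictions for stationary populations with a common waveform. First, a band whose excess area exceeds $\lambda$ proves that some neurons are correlated, and its area bounds the assembly size from below. Second, since $\lambda-\bar r$ vanishes for periodic firing, an asynchronous peak produced by very regular neurons must be offset almost entirely by a trough at lower frequencies. Without such a trough, an asynchronous peak of area $A$ requires enough interval variability that $\lambda-\bar r\ge2A$. Third, for a tall, narrow peak on a flat floor, with no harmonics over a wide band, the dividing line approaches $A=\lambda/6$. Below it, independent neurons can reproduce the spectrum exactly. Above it, in that limit, the oscillation implies synchrony.

\end{document}
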